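\documentclass[prb,twocolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Str}{\operatorname{Str}}
\newcommand{\Sdet}{\operatorname{Sdet}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Superbosonization on the flat contour: Reciprocity between a variance matrix and its inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sedrakyan and Efetov proposed to take the superbosonization integral over a flat contour, real in the boson-boson block and imaginary in the fermion-fermion block. We ask what this integral computes. For unitary Gaussian ensembles with a positive definite variance matrix $A$ it is, up to a Gaussian factor, the generating function continued to the variance matrix $A^{-1}$, with bosons and fermions exchanged. When $A$ has equal row sums, it gives the true density of states only if $A$ is diagonal. Behind this lies a symmetry of the true ensembles. For every invertible $A$ and in all three Dyson classes, we prove that each coefficient of the formal large-orbital expansion of the connected Green function correlators, except the leading mean, is invariant up to a sign when both $A$ and the solution of the Dyson equation are inverted. The law extends to partial inversions and, in the unitary class, to correlated blocks. It yields selection rules for level correlations at every order of this expansion.
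\end{abstract}

\maketitle

\section{Introduction}

Random matrices with position dependent variances connect the Wigner-Dyson ensembles with models of Anderson localization. A standard version is the orbital model~\cite{Wegner79}. It has sites $i=1,\dots,N$ carrying $n_i$ orbitals each. The Hamiltonian $H$ is Hermitian with real, complex or quaternion entries ($\beta=1,2,4$). These are centered isotropic Gaussian variables, independent up to symmetry, with
\begin{equation}
\langle |H_{xy}|^2\rangle=\frac{A_{ij}}{\nu}\quad(x\ne y),\qquad
\langle H_{xx}^2\rangle=\frac{2A_{ii}}{\beta\nu},
\label{model}
\end{equation}
for $x$ on site $i$ and $y$ on site $j$. We call $A$ the variance matrix. The parameter $\nu$ sets the scale.

Supersymmetry~\cite{Efetov} expresses spectral averages as integrals over supervectors $\psi$. Superbosonization~\cite{EST} replaces the products $\psi\otimes\bar\psi$ by unconstrained supermatrices. In its rigorous form~\cite{LSZ,Bunder} the boson-boson (BB) block is positive, the fermion-fermion (FF) block is unitary, and there must be at least as many orbitals as bosonic components. Modified formulas for fewer orbitals were given in Refs.~\onlinecite{Bunder,KSG}.

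Sedrakyan and Efetov~\cite{SE} proposed to lift the restriction by changing the contour alone. Their BB eigenvalues cover the whole real axis and their FF eigenvalues the whole imaginary axis. We call this the \emph{flat contour}. They recovered known results for diagonal random matrices, treated almost diagonal ones, and suggested that the same contour should serve in the presence of time-reversal symmetry. Since the BB block of $\psi\otimes\bar\psi$ is never negative, it is surprising that this prescription passes any test. What does it compute for a general $A$?

We find that it computes the ensemble with variance matrix $A^{-1}$. Tests on diagonal matrices cannot see the difference, but in general the prescription is not exact. The more interesting fact is how much $A$ and $A^{-1}$ have in common.

To state the simplest case, let $A$ be invertible with unit row sums and let every site have $n=\nu+1/\beta-1/2$ orbitals. Put $E_a=m_a+m_a^{-1}$, with $m_a\to0$ at large $E_a$, and expand formally
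\begin{equation}
\Big\langle\prod_{a=1}^r\Tr\frac1{E_a-H}\Big\rangle_{\!c}
=\sum_{\chi\le 2-r}\nu^{\chi}\,W_{\chi,r}(\{m_a\};A).
\label{Wdef}
\end{equation}
Our main result says that for $\beta=1,2,4$, all $r\ge1$ and all $\chi\le0$ these coefficients are rational functions obeying
\begin{equation}
W_{\chi,r}(\{m_a\};A)=(-1)^{\chi}\,W_{\chi,r}(\{m_a^{-1}\};A^{-1}).
\label{main}
\end{equation}
Thus passing to the second sheet in all energies inverts the variance matrix. The matrix $A^{-1}$ usually has negative entries, and the right-hand side is defined by the polynomial dependence of the moments on $A$. Equation~(\ref{main}) concerns the coefficients of the expansion; we make no claim about its remainder.

The general law requires neither equal row sums nor equal orbital numbers, and it allows one to invert any invertible principal block of $A$. It also has consequences that involve only the physical ensemble. For example, if $A$ is a heat kernel $e^{-t\Delta}$, every coefficient of the smooth level correlation functions of the unitary class is even in $t$ inside the band.

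For one site and $\beta=2$, Eq.~(\ref{main}) follows from the known antisymmetry of GUE correlators under a change of sheet~\cite{Norbury,MP}. The one-site coefficients for general $\beta$ are governed by refined topological recursion~\cite{CDO,CGGO}, and the shift $1/\beta-1/2$ is familiar from edge asymptotics~\cite{FT}. For block matrices the leading covariance is known explicitly~\cite{DMB}, and all-order expansions exist for polynomials in GUE matrices~\cite{Parraud}. The known Gaussian dualities exchange the orthogonal and symplectic classes at fixed variances~\cite{MW,BP}, or the matrix size with the number of characteristic polynomials~\cite{FS,DE,Forrester}. Closest in spirit are Wegner's relations between $\sigma$-models with couplings of opposite sign~\cite{Wegner81}. Since $A\to A^{-1}$ reverses the sign of $\Delta$, Eq.~(\ref{main}) can be viewed as a microscopic counterpart of those relations that keeps all massive modes. We know of no earlier all-order relation between $A$ and $A^{-1}$.

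Section~II evaluates the integral over the flat contour. Section~III, which is logically independent of it, formulates and proves the reciprocity law. Section~IV applies the law to level correlations, almost diagonal matrices and Chebyshev moments. Three technical steps are carried out in Appendices A, B and C.

\section{Supermatrix integral over the flat contour}

\subsection{Exact evaluation}

Throughout, $\theta=\beta/2$. For a vector $z=(z_1,\dots,z_N)$, the symbol $z-H$ means that $z_i$ is placed on the diagonal at site $i$. In this section $\nu=1$, all $n_i$ equal $n$, and $A$ is positive definite. We treat $\beta=2$ with any $n$, and $\beta=1$ with odd $n$. The true generating function is
\begin{equation}
\Big\langle\prod_{a=1}^p\frac{\det(\tilde h_a-H)}{\det(h_a-H)}\Big\rangle .
\label{true}
\end{equation}

Our conventions are
\begin{equation}
Q=\begin{pmatrix}X&\xi\\ \zeta&Y\end{pmatrix},\qquad
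\Sdet Q=\frac{\det(X-\xi Y^{-1}\zeta)}{\det Y},
\end{equation}
and $\Str Q=\Tr X-\Tr Y$, where $X$ is the BB block. This superdeterminant is the inverse of the one in Ref.~\onlinecite{SE}. For $\beta=2$ the blocks are $p\times p$. For $\beta=1$ they are $2p\times2p$, with $X$ symmetric, $Y$ self-dual and $\zeta=J\xi^T$, where $J$ is the symplectic unit. Let $\hat h_i$ be the diagonal supermatrix with BB entries $h_{a,i}$ and FF entries $\tilde h_{a,i}$, each doubled for $\beta=1$.

The flat contour assigns to Eq.~(\ref{true}) the integral
\begin{multline}
Z^\flat=\int\prod_i DQ_i\,(\Sdet Q_i)^{\gamma}\,
\exp\Big\{i\theta\sum_i\Str Q_i\hat h_i\\
-\frac\theta2\sum_{ij}A_{ij}\Str Q_iQ_j\Big\}.
\label{flat}
\end{multline}
The measure is flat and normalized so that the purely Gaussian integral is one. The superbosonization exponent for this measure is $\gamma=n$ for $\beta=2$ and $\gamma=(n-1)/2$ for $\beta=1$; see Eq.~(4.7) of Ref.~\onlinecite{KSG}. The matrices $X_i$ are Hermitian and $Y_i+\epsilon$ are anti-Hermitian. The displacement $\epsilon>0$ avoids the pole at $\det Y=0$, and the opposite displacement amounts to $\hat h\to-\hat h$.

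Reference~\onlinecite{SE} works with eigenvalues and adds a boundary term meant to restore the flat Berezin integral. We take that integral itself as the definition and integrate over matrix entries, so no boundary term arises. It converges absolutely because $\|Y_i^{-1}\|\le1/\epsilon$.

Let $Q^\Pi$ be obtained from $Q$ by exchanging $X\leftrightarrow Y$ and $\xi\leftrightarrow\zeta$. This operation respects products, reverses the sign of $\Str$ and inverts $\Sdet$. For $\sigma_i=-iQ_i^\Pi$ we therefore have
\begin{gather}
\Str\sigma_i\sigma_j=\Str Q_iQ_j,\qquad
\Str\sigma_i\hat h_i^\Pi=i\Str Q_i\hat h_i,\notag\\
\Sdet\sigma_i=(\Sdet Q_i)^{-1}.
\end{gather}
The BB block of $\sigma_i$ is Hermitian plus $i\epsilon$, and its FF block is anti-Hermitian. For $\beta=1$ the BB block is now self-dual and the FF block symmetric, as in the symplectic class. Completing the square gives
\begin{equation}
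Z^\flat=e^{-\frac12\sum_a(h_a\cdot A^{-1}h_a-\tilde h_a\cdot A^{-1}\tilde h_a)}\,
K_{A^{-1}}(A^{-1}\hat h^\Pi),
\label{dual}
\end{equation}
where
\begin{multline}
K_C(w)=\int\prod_iD\sigma_i\,(\Sdet\sigma_i)^{-\gamma}\\
\times e^{-\frac\theta2\sum_{ij}(C^{-1})_{ij}\Str(\sigma_i-w_i)(\sigma_j-w_j)} .
\label{K}
\end{multline}

Let $w$ be diagonal with BB entries $w_a$ and FF entries $\tilde w_a$, and let $\im w_{a,i}>0$. We can center the contour at $w$, since the imaginary part of the BB block stays positive definite during the shift. If $C$ has nonnegative entries, Eq.~(\ref{K}) is then the ordinary Hubbard-Stratonovich representation~\cite{Efetov,DPS}
\begin{equation}
K_C(w)=\Big\langle\prod_{a=1}^p
\frac{\det(\tilde w_a-H^\vee)}{\det(w_a-H^\vee)}\Big\rangle .
\label{HS}
\end{equation}
Indeed, writing $(\Sdet\sigma_i)^{-\gamma}$ as a Gaussian integral over supervectors and integrating out $\sigma$ produces the quartic action with coupling $C$. For $\beta=2$, $H^\vee$ is of unitary class with $n$ orbitals and variance matrix $C$. For $\beta=1$, it is of symplectic class with $(n-1)/2$ quaternion orbitals and variance matrix $2C$, and the determinants include both Kramers partners.

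The function $K_C(w)$ is entire in $w$ and analytic on the cone of positive definite $C$. It is thus the unique continuation of the average (\ref{HS}) to that cone.

Equations (\ref{dual}) and (\ref{HS}) answer our question. \emph{For positive definite $A$, the flat contour gives a Gaussian factor times the average of the reciprocal ratio of determinants, continued to the inverse variance matrix. For $\beta=1$ and odd $n$ it also replaces the orthogonal class by the symplectic one.}

For one site the last statement pairs GOE$(2M+1)$ with GSE$(M)$, the same sizes as in the decimation theorem of Ref.~\onlinecite{FR}. For $\beta=1$ and $n=1$ the dual ensemble is empty, and $Z^\flat$ is a pure Gaussian with no density of states. Hence the extension suggested in Ref.~\onlinecite{SE} does not hold in the form (\ref{flat}).

\subsection{Density of states on the flat contour}

Let $\beta=2$ and $p=1$, and let $A$ have equal row sums, which we scale to one. Then $A^{-1}$ has unit row sums too. Take $h$ and $\tilde h$ independent of the site. Applied to Eq.~(\ref{true}), the derivative $-\partial_h$ at $h=\tilde h=E$ gives the trace of the Green function. Applied to Eq.~(\ref{dual}), it gives
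\begin{equation}
G^\flat(E)=NE-G_{A^{-1}}(E),
\label{Gflat}
\end{equation}
where $G_C=\partial_{\tilde w}K_C|_{w=\tilde w=E}$ is the retarded function for the variance matrix $C$. So $G^\flat$ plays the part of an advanced function, with density $\rho^\flat=\pi^{-1}\im G^\flat$.

For $A=1$ this density is the true density $\rho$. More generally, Eq.~(\ref{dual}) then replaces each $\Tr(E_a-H)^{-1}$ by $NE_a-\Tr(E_a-H)^{-1}$, which also preserves the connected two-point function. These are the two kinds of quantity tested on diagonal matrices in Ref.~\onlinecite{SE}.

For other $A$, Appendix~A shows that the moments of $\rho^\flat$ are the Wick polynomials $\langle\Tr H^j\rangle$ evaluated at $A^{-1}$. With unit row sums, $\langle\Tr H^4\rangle=2Nn^3+n\sum_iA_{ii}^2$. Therefore
\begin{equation}
\int E^4(\rho^\flat-\rho)\,dE=n\sum_i\big[(A^{-1})_{ii}^2-A_{ii}^2\big].
\label{fourth}
\end{equation}
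Positive definiteness gives $(A^{-1})_{ii}\ge1/A_{ii}$, and the row sums give $A_{ii}\le1$. The right-hand side is thus strictly positive unless $A=1$. \emph{In the unitary class with positive definite $A$ of equal row sums, the flat contour gives the exact density of states if and only if $A$ is diagonal.}

Almost diagonal matrices~\cite{YK} on a ring have, after scaling, $A=1-b^2\Delta+O(b^4)$ with $\Delta$ a graph Laplacian. The error (\ref{fourth}) is then $4nb^2\Tr\Delta+O(b^4)$. The agreement at order $b^2$ reported in Ref.~\onlinecite{SE} is therefore not a property of the integral (\ref{flat}).

\section{Reciprocity law: formulation and proof}

The integrand of Eq.~(\ref{flat}) describes $A$ on one contour and $A^{-1}$ on another. Ward identities do not depend on the contour, and they determine perturbation theory. This suggests that the two ensembles share one perturbation series. We now prove this without using any contour.

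\subsection{Formulation}

Let $\beta=1,2$ or $4$. From now on, traces and determinants count each Kramers doublet once. Put
\begin{equation}
n_i=\alpha_i\nu+\delta,\qquad \delta=\frac1\beta-\frac12,\qquad\alpha_i\ne0 .
\label{ni}
\end{equation}
Let $\Lambda(z)=-\Tr\ln(z-H)$, so that $-\partial\Lambda/\partial z_i$ is the trace of the Green function over site $i$.

We expand in $H$ and regard cumulants as formal power series in $A$. A connected Wick diagram with $r$ traces and $e$ contractions has at most $e+2-r$ index loops~\cite{MW,BP}. The term of degree $e$ in $A$ is therefore $\nu^{-e}$ times a polynomial of degree at most $e+2-r$ in the $n_i$. This defines multidifferentials $\omega_{\chi,r}$ by
\begin{equation}
(-1)^rd_1\cdots d_r\big\langle\Lambda(z^1)\cdots\Lambda(z^r)\big\rangle_c
=\sum_{\chi\le2-r}\nu^\chi\omega_{\chi,r},
\label{omega}
\end{equation}
where $d_a$ is the differential in the vector $z^a$. The definition makes sense for every symmetric $A$ and either sign of $\alpha_i$. For $\beta=2$ only even $\chi+r$ occurs.

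We express each $z^a$ through a vector $q^a$ by the Dyson equation
\begin{equation}
z_i=\alpha_iq_i^{-1}+\sum_jA_{ij}q_j ,
\label{Dyson}
\end{equation}
and write $\omega_{\chi,r}(q;A,\alpha)$ for the result. Let $S$ be a set of sites for which the block $A_{SS}$ is invertible, and let $T$ be its complement. The \emph{reflection at $S$} is
\begin{gather}
A'=\begin{pmatrix}-A_{SS}^{-1}&-A_{SS}^{-1}A_{ST}\\
-A_{TS}A_{SS}^{-1}&\ A_{TT}-A_{TS}A_{SS}^{-1}A_{ST}\end{pmatrix},\notag\\
(\alpha_i',q_i')=\begin{cases}(-\alpha_i,\ \alpha_iq_i^{-1}),&i\in S,\\ (\alpha_i,\ q_i),&i\in T.\end{cases}
\label{refl}
\end{gather}
Up to signs, $A'$ is the principal pivot transform of $A$~\cite{Tsat}.

\medskip
\noindent\textbf{Reciprocity law.} \emph{Let $\beta\in\{1,2,4\}$, $r\ge1$, $\chi\le0$, let $A$ be symmetric, and let all $\alpha_i\neq0$. Then $\omega_{\chi,r}$ is rational in $q^1,\dots,q^r$, with poles only where some $q_i^a$ or some}
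\begin{equation}
D_{ab}=\det\Big[\diag\Big(\frac{\alpha_i}{q_i^aq_i^b}\Big)-A\Big],\quad 1\le a,b\le r,
\label{D}
\end{equation}
\emph{vanishes. If $A_{SS}$ is invertible, the reflection at $S$, applied to all $r$ arguments, preserves it as a form:}
\begin{equation}
\omega_{\chi,r}(q;A,\alpha)=\omega_{\chi,r}(q';A',\alpha').
\label{law1}
\end{equation}
\emph{If $A$ is invertible, then}
\begin{equation}
\omega_{\chi,r}(q;A,\alpha)=(-1)^\chi\,\omega_{\chi,r}(\alpha/q;A^{-1},\alpha).
\label{law2}
\end{equation}

Equation (\ref{law2}) follows from Eq.~(\ref{law1}) with $S$ the set of all sites. To see this, note that the change $(\nu,A,\alpha)\to(-\nu,-A,-\alpha)$ preserves $n_i$ and $A/\nu$, and hence the series (\ref{omega}). So does $z\to-z$, because $H$ and $-H$ have the same law. Together these give $\omega_{\chi,r}(q;-A,-\alpha)=(-1)^\chi\omega_{\chi,r}(q;A,\alpha)$. It remains to prove rationality and Eq.~(\ref{law1}).

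\subsection{Two Ward identities}

The loop equations for the traces in Eq.~(\ref{omega}) do not close when $N>1$. We therefore promote each $z_i$ to a $k\times k$ Hermitian matrix over the same field as $H$. Let $V$ be the space of $N$-tuples of such matrices, with scalar product $(u,v)=\sum_i\re\Tr u_iv_i$. The matrix $A$ acts on the site index.

Choose an orthonormal basis $e_\mu$ of Hermitian matrices and put $\nabla_i=\sum_\mu e_\mu\,\partial/\partial z_{i\mu}$. It acts on matrix functions with $e_\mu$ multiplying from the left. Summing over the standard basis gives
\begin{equation}
\sum_\mu e_\mu^2=\kappa,\qquad\kappa=1+\theta(k-1).
\end{equation}
With $\hbar=1/(\theta\nu)$, define a formal series in $A$ by
\begin{equation}
Z=e^{\frac\hbar2(\nabla,A\nabla)}f,\qquad f=\prod_i(\det z_i)^{-\theta n_i}.
\label{Z}
\end{equation}
Appendix~B shows that for $z_i=\diag(z_i^1,\dots,z_i^k)$,
\begin{equation}
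Z=\Big\langle\exp\Big\{\theta\sum_{a=1}^k\Lambda(z^a)\Big\}\Big\rangle .
\label{Zdiag}
\end{equation}

Since $\nabla_if=-\theta n_iz_i^{-1}f$, we have
\begin{equation}
z_i\nabla_if=-\theta n_if,\qquad\nabla_i(z_if)=(\kappa-\theta n_i)f .
\label{fid}
\end{equation}
Moving the exponential in Eq.~(\ref{Z}) through these identities replaces $z$ by $z+\hbar A\nabla$ and $f$ by $Z$. We introduce the $V$-valued functions
\begin{equation}
g=-\hbar\nabla\ln Z,\qquad x=z-Ag,
\end{equation}
and temporarily choose, in place of Eq.~(\ref{ni}),
\begin{equation}
n_i=\alpha_i\nu+\delta+\frac k2=\alpha_i\nu+\frac{\kappa}{2\theta}.
\label{nik}
\end{equation}
The two identities then read
\begin{align}
x_ig_i+\hbar(A\nabla)_i\,g_i&=\alpha_i+\hbar\kappa/2,\label{W1}\\
g_ix_i-\hbar\nabla_i\,x_i&=\alpha_i-\hbar\kappa/2.\label{W2}
\end{align}
The choice (\ref{nik}) splits the ordering constant $\kappa$ equally between them. This is the origin of the shift $\delta$.

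Solving Eq.~(\ref{W1}) by iteration in $A$ shows that each coefficient of $g$ is a polynomial in $\hbar$. Thus $g=\sum_{j\ge0}\hbar^jg^{(j)}$, and $q=g^{(0)}$ obeys Eq.~(\ref{Dyson}), now with matrices $q_i$. We use $q$ as the coordinate. Then $dz=-L\,dq$ and $\nabla=-L^{-1}\nabla_q$, where $L$ is the symmetric operator on $V$ given by
\begin{equation}
(Lv)_i=\alpha_iq_i^{-1}v_iq_i^{-1}-(Av)_i .
\end{equation}
For every $A$ it is invertible at generic $q$, because $\alpha_i\ne0$. At order $\hbar^j$ with $j\ge1$, Eq.~(\ref{W1}) becomes
\begin{multline}
(Lg^{(j)})_i\,q_i=\sum_{0<l<j}(Ag^{(l)})_i\,g_i^{(j-l)}\\
-(A\nabla)_i\,g_i^{(j-1)}+\frac\kappa2\,\delta_{j1}.
\label{rec}
\end{multline}

This recursion has two consequences. (\emph{i}) Every $g^{(j)}$ is a rational function of $q$, $A$ and $\alpha$ whose denominator is a product of powers of $\det q_i$ and $\det L$. Hence Eqs.~(\ref{W1}) and (\ref{W2}) hold at each order in $\hbar$ as identities of rational functions, for every fixed $A$ and $\alpha$. (\emph{ii}) Equation~(\ref{W1}) alone has only one $V$-valued power series solution in $\hbar$ that has rational coefficients and starts with $q$.

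\subsection{Reflection of the Ward identities}

The reflection exchanges the two identities on the sites of $S$. Define
\begin{gather}
z_S'=-A_{SS}^{-1}z_S,\qquad z_T'=z_T-A_{TS}A_{SS}^{-1}z_S,\notag\\
g'=(x_S,\,g_T),\qquad x'=(-g_S,\,x_T).
\label{primed}
\end{gather}
From $z=x+Ag$ we get $x_S+A_{ST}g_T=z_S-A_{SS}g_S$, and substitution in Eq.~(\ref{refl}) gives $z'=x'+A'g'$. At order $\hbar^0$ we have $g'=q'$ and $x_i'=\alpha_i'q_i'^{-1}$. So $z'$ and $q'$ are related by the Dyson equation for $(A',\alpha')$. The chain rule gives $\nabla_T=\nabla'_T$ and
\begin{equation}
\nabla_S=(A'\nabla')_S,\qquad(A\nabla)_T=(A'\nabla')_T .
\end{equation}

For $i\in T$, Eq.~(\ref{W1}) therefore keeps its form in the primed variables. For $i\in S$, Eq.~(\ref{W2}) turns into
\begin{equation}
-x_i'g_i'-\hbar(A'\nabla')_i\,g_i'=-\alpha_i'-\hbar\kappa/2,
\end{equation}
which is again the primed Eq.~(\ref{W1}). By the uniqueness property (\emph{ii}), $g'$ is the series $g$ belonging to $(A',\alpha')$, evaluated at $q'$.

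For $j\ge1$, Eq.~(\ref{primed}) gives $g_S'^{(j)}=-(Ag^{(j)})_S$ and $g_T'^{(j)}=g_T^{(j)}$. Consequently
\begin{align}
(g'^{(j)},dz')&=\big(g_S^{(j)}+A_{SS}^{-1}A_{ST}g_T^{(j)},\,dz_S\big)\notag\\
&\quad+\big(g_T^{(j)},\,dz_T-A_{TS}A_{SS}^{-1}dz_S\big)\notag\\
&=(g^{(j)},dz).
\label{inv}
\end{align}
Now $d\ln Z=-\sum_j\hbar^{j-1}(g^{(j)},dz)$. We have thus shown, for every $k$ and every $\chi\le0$, that the coefficient of $\nu^\chi$ in $d\ln Z$ is rational and invariant under the reflection. Appendix~C extracts the $r$-point function from this coefficient and removes the extra $k/2$ in Eq.~(\ref{nik}). That completes the proof.

\subsection{Correlated blocks}

In the unitary class the blocks need not be independent. Let $H=\nu^{-1/2}\sum_sa_s\otimes U_s$, where the $a_s$ are fixed Hermitian $d\times d$ matrices and the $U_s$ are independent GUE matrices of size $n=\nu$ with unit variances. Define $\omega_{\chi,r}$ by Eq.~(\ref{omega}) with $d\times d$ matrices $z^a$, and put
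\begin{equation}
z=q^{-1}+\mathcal A[q],\qquad\mathcal A[q]=\sum_sa_sqa_s .
\end{equation}
The linear map $\sum_sa_s\otimes a_s\mapsto\mathcal A$ from symmetric tensors to symmetric operators on Hermitian matrices is injective, and hence bijective by dimension. Covariances thus fill an open set, and the Wick polynomials extend uniquely to every symmetric $\mathcal A$.

\emph{For invertible $\mathcal A$ and $\chi\le0$, the forms are rational and}
\begin{equation}
\omega_{\chi,r}(q;\mathcal A)=(-1)^\chi\,\omega_{\chi,r}(q^{-1};\mathcal A^{-1}).
\end{equation}
For the proof take a single site with $dk\times dk$ matrices, so that $\kappa=dk$, and put $A=\mathcal A\otimes\mathrm{id}$ and $n=\alpha\nu+dk/2$. When $T$ is empty, Eqs.~(\ref{fid})--(\ref{inv}) use only that $A$ is a symmetric invertible operator on $V$. Appendices B and C apply with diagonal entries replaced by diagonal $d\times d$ blocks. One passes to Eq.~(\ref{law2}) as before and sets $\alpha=1$.

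\section{Reciprocity for random matrices: Correlation functions}

We return to the model (\ref{model}) with all $\alpha_i=1$ and an invertible $A$ of unit row sums. On the line $q_i=m$, Eq.~(\ref{Dyson}) gives $z_i=E=m+m^{-1}$ for both $A$ and $A^{-1}$. The form $\omega_{\chi,r}$ restricts to $W_{\chi,r}\,dE_1\cdots dE_r$. Since $E$ is unchanged by $m\to1/m$, Eq.~(\ref{law2}) becomes Eq.~(\ref{main}). By Eq.~(\ref{D}), the poles at finite nonzero $m_a$ satisfy $m_am_b\lambda=1$, where $\lambda$ is an eigenvalue of $A$.

The law does not hold diagram by diagram. As an illustration take $\beta=2$, $r=1$, $\chi=-1$, and let $P=m^2A(1-m^2A)^{-1}$ be the ladder. The two reduced torus diagrams give $\omega_{-1,1}=-dF$ with
\begin{align}
F&=\frac14\sum_iP_{ii}^2+\frac16\sum_{ij}P_{ij}^3\notag\\
&=\frac16\sum_{ij}\Gamma_{ij}^3-\frac18\Tr\Gamma+\frac N{24},
\end{align}
where $\Gamma=P+\frac12$. Inverting $m$ and $A$ reverses the sign of $\Gamma$. The terms quadratic in $\Gamma$ cancel only in the sum of the two diagrams.

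\subsection{Level correlations inside the band}

For $E_a=2\cos\varphi_a$ with $0<\varphi_a<\pi$, the advanced and retarded values of $m_a$ are $e^{\pm i\varphi_a}$. The coefficients of the smooth connected $r$-level function are, away from the poles,
\begin{equation}
R_{\chi,r}=\sum_{s_a=\pm1}\frac{s_1\cdots s_r}{(2\pi i)^r}\,W_{\chi,r}(\{e^{is_a\varphi_a}\};A).
\end{equation}
Inverting all $m_a$ reverses all the signs $s_a$. Equation (\ref{main}) therefore gives
\begin{equation}
R_{\chi,r}(\varphi;A)=(-1)^{\chi+r}R_{\chi,r}(\varphi;A^{-1}).
\label{R}
\end{equation}
This also holds for the semicircle term $\chi=r=1$, which does not depend on $A$. In the unitary class $\chi+r$ is even. \emph{Inside the band, the smooth level correlations of the unitary class cannot distinguish $A$ from $A^{-1}$ at any order in $1/n$.}

We can now locate the error of the flat contour. For $\beta=2$ and $\chi<0$, Eq.~(\ref{main}) gives
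\begin{multline}
W_{\chi,1}(m;A)-W_{\chi,1}(m;A^{-1})\\
=W_{\chi,1}(m;A)+W_{\chi,1}(m^{-1};A).
\end{multline}
The right-hand side is a rational function of $E$, so it has no cut. For positive definite $A$ its poles lie among the points $E=\pm(\lambda^{1/2}+\lambda^{-1/2})$, all of which have $|E|\ge2$. After energies are scaled by $\sqrt n$, the moment expansion of $\rho^\flat$ thus reproduces every coefficient of the true density inside the band. The discrepancy (\ref{fourth}) is carried by finitely many poles at or beyond the band edges.

\subsection{Almost diagonal matrices and the diffusive limit}

Let $A=e^{-t\Delta}$, where $\Delta$ is symmetric with nonpositive off-diagonal entries and zero row sums. For $t>0$ this is a genuine variance matrix, and for small $t$ it is almost diagonal. Inversion is $t\to-t$, so Eq.~(\ref{R}) becomes a selection rule:
\begin{equation}
R_{\chi,r}(\varphi;-t)=(-1)^{\chi+r}R_{\chi,r}(\varphi;t).
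\label{parity}
\end{equation}
At fixed distinct energies inside the band, $R_{\chi,r}$ is analytic at $t=0$. In the unitary class all odd orders of its expansion in the hopping $t$ vanish.

In the diffusive regime the energy difference is of order $t$. Fix $N$, $\varphi$ and a real $y\ne0$, and put $\varphi_{1,2}=\varphi\pm ty$. The denominators that vanish at $t=0$ are $1-e^{-t(\lambda\pm2iy)}$, where $\lambda$ now runs over the spectrum of $\Delta$. So $R_{\chi,2}$ is meromorphic in $t$. It is also symmetric in $\varphi_1$ and $\varphi_2$, which $t\to-t$ exchanges. By Eq.~(\ref{parity}), \emph{its Laurent series contains only the powers $t^j$ with $j\equiv\chi$ modulo $2$}. In all three classes and at every order in $1/\nu$, the leading small-$t$ term of the two-level function has no relative correction of order $t$.

\subsection{Chebyshev moments at negative times}

Let $\tau_{\chi,\ell}(A)$ be the coefficient of $\nu^\chi$ in $\langle\Tr2\mathsf T_\ell(H/2)\rangle$, where $\mathsf T_\ell$ is the Chebyshev polynomial, $\ell\ge1$ and $\chi\le0$. The degree $\ell$ acts as a discrete time. The identity
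\begin{equation}
-\ln(E-H)=\ln m+\sum_{\ell\ge1}\frac{m^\ell}{\ell}\,2\mathsf T_\ell(H/2)
\end{equation}
gives $\omega_{\chi,1}=-\Phi(m;A)\,dm/m$ with $\Phi=\mathrm{const}+\sum_\ell\tau_{\chi,\ell}m^\ell$.

The reciprocity law says that $\Phi(m;A)=-(-1)^\chi\Phi(1/m;A^{-1})$. In particular, $\Phi$ is bounded at infinity. For $\ell\ge1$ it follows that
\begin{equation}
\tau_{\chi,\ell}(A)=-\sum_{m_0\ne0,\infty}\operatorname*{Res}_{m=m_0}\frac{\Phi(m;A)}{m^{\ell+1}} .
\end{equation}
This is a combination of the exponentials $(\pm\sqrt\lambda)^\ell$, with $\lambda$ an eigenvalue of $A$ and coefficients polynomial in $\ell$. It therefore has a unique continuation of the same form to negative $\ell$. At degree $-\ell<0$ there is no pole at the origin, and the right-hand side equals the residue at infinity. We obtain
\begin{equation}
\tau_{\chi,-\ell}(A)=(-1)^\chi\,\tau_{\chi,\ell}(A^{-1}),\qquad\ell\ge1 .
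\end{equation}
Running the discrete time backwards inverts the variance matrix at every order. For the GUE this reduces to the parity of Norbury's lattice point polynomials~\cite{Norbury}.

\section{Outlook}

The flat contour is not an exact substitute for the usual domain of superbosonization. For positive definite $A$ it is, however, an exact representation of the ensemble continued to $A^{-1}$. The existence of two contours for one integrand reflects a symmetry of the Ward identities, and that symmetry constrains every order of the large-orbital expansion in all three Dyson classes.

Two questions remain open. First, our law says nothing about terms that oscillate on the scale of the level spacing, or about localization. One would like to know how the reflections act on the additional saddle points that produce such terms. Second, a partial reflection makes some orbital numbers negative. Whether the resulting series belong to convergent models with anticommuting orbitals has not been examined here.

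\appendix

\section{Moments of the flat density}

Let $\beta=2$, $p=1$, and let $C$ be positive definite. In Eq.~(\ref{K}) put $\sigma_i=w-u_i$, with the BB entry $u_i^B$ on the line $\mathbb R-i$ and the FF entry on $i\mathbb R$. This contour represents $G_C(E)$ in the whole half-plane $\im E\ge0$, and on it $|E-u_i^B|\ge1$.

Apart from the Gaussian weight, the integrand is a polynomial in $E$, the entries of $u_i$, and $(E-u_i^B)^{-1}$. Insert
\begin{equation}
\frac1{E-u}=\sum_{l<M}\frac{u^l}{E^{l+1}}+\frac{u^M}{E^M(E-u)}
\end{equation}
with $M$ arbitrarily large. The Gaussian weight controls the remainders. Hence $G_C$ has a complete asymptotic expansion in powers of $1/E$, uniform in $\im E\ge0$.

Its coefficients are moments of a normalized Gaussian superintegral with covariance $C$, so they are polynomials in $C$. On the open set where $C$ has positive entries, Eq.~(\ref{HS}) identifies the expansion as $\sum_{j\ge0}\mu_j(C)E^{-j-1}$ with $\mu_j=\langle\Tr(H^\vee)^j\rangle$. The same real polynomials therefore occur for every positive definite $C$.

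The entire function $E^jG_C-\sum_{l<j}\mu_lE^{j-l-1}$ equals $\mu_j/E+O(E^{-2})$ in the closed upper half-plane. Its integral over $[-R,R]$ thus tends to $-i\pi\mu_j$. Taking imaginary parts gives
\begin{equation}
-\frac1\pi\int E^j\im G_C(E)\,dE=\mu_j(C).
\end{equation}
By Eq.~(\ref{Gflat}), the moments of $\rho^\flat$ are $\mu_j(A^{-1})$.

\section{The generating function $Z$}

Let the $n_i$ be positive integers and let $z_i>0$. Take $n_i\times k$ matrices $\psi_i$ over the field of $H$, stack them into $\psi$, and put $Q_i=\psi_i^\dagger\psi_i$. With a suitably normalized Lebesgue measure, $f=\int d\psi\,e^{-\theta(z,Q)}$. For diagonal $z_i$ and small $H$,
\begin{equation}
e^{\theta\sum_a\Lambda(z^a)}=\int d\psi\,e^{-\theta(z,Q)+\theta\re\Tr\psi^\dagger H\psi}.
\end{equation}

By Eq.~(\ref{model}), $\re\Tr\psi^\dagger H\psi$ is Gaussian with variance $\hbar(Q,AQ)$. Expanding in $H$ and averaging term by term therefore inserts the formal series $\exp\{\theta^2\hbar(Q,AQ)/2\}$. Each of its terms has a convergent integral, in which $-\theta Q$ may be replaced by $\nabla$. This proves Eq.~(\ref{Zdiag}). After division by $f$, both sides are polynomial in the $n_i$ at each order in $A$, so the identity holds for all $n_i$.

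For correlated blocks, arrange $k$ vectors of $\mathbb C^d\otimes\mathbb C^n$ into a $dk\times n$ matrix $\Psi$ and put $Q=\Psi\Psi^\dagger$. The random term is $\nu^{-1/2}\sum_s\Tr[\Psi^\dagger(a_s\otimes1)\Psi U_s^T]$. Its variance is $\nu^{-1}(Q,(\mathcal A\otimes\mathrm{id})Q)$, and the same argument applies.

\section{Extraction of the $r$-point functions}

Choose positive integers $k_1,\dots,k_r$ with sum $k$. Restrict each $q_i$ to be diagonal, with the entry $q_i^a$ repeated $k_a$ times. Both the Dyson equation and the reflection preserve this form, and they act on each $q^a$ separately. The operator $L$ then acts separately on each matrix element, so $\det L$ is a product of powers of the $D_{ab}$.

By Sec.~III, the coefficient $\Omega$ of $\nu^\chi$ in $d\ln Z$ restricts to a rational one-form in $q^1,\dots,q^r$. It has only the poles listed in the reciprocity law and is invariant under the reflection.

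The cumulant expansion of Eq.~(\ref{Zdiag}) is
\begin{equation}
\ln Z=\sum_{\ell\ne0}\ \prod_{a=1}^r\frac{(\theta k_a)^{\ell_a}}{\ell_a!}\ \mathcal K_\ell .
\label{cum}
\end{equation}
Here $\mathcal K_\ell$ is the joint cumulant containing $\ell_a$ copies of $\Lambda(z^a)$, computed with the orbital numbers (\ref{nik}). Put $|\ell|=\sum_a\ell_a$. By the bound on index loops, the coefficient of $\nu^\chi$ in $\mathcal K_\ell$ is a polynomial in $k$ of degree at most $2-|\ell|-\chi$, and it vanishes if this number is negative.

Hence $\Omega$ is a polynomial in $k_1,\dots,k_r$ of degree at most $2-\chi$. By interpolation, each of its coefficients is a fixed finite linear combination of its values at positive integers. Each coefficient is therefore rational and invariant, with the same possible poles.

Consider the coefficient of $k_1\cdots k_r$. Only terms of Eq.~(\ref{cum}) with all $\ell_a\le1$ contribute. The term $\ell=(1,\dots,1)$ enters with $k$ set to zero inside $\mathcal K_\ell$, that is, with the orbital numbers (\ref{ni}). Every other term is independent of at least one $q^a$.

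Now take the component of the one-form along $dq^1$ and apply $d_2\cdots d_r$. These operations commute with the reflection, create no new poles, and annihilate all the other terms. What remains is $(-\theta)^r\omega_{\chi,r}$. This proves its rationality, the location of its poles, and Eq.~(\ref{law1}).

\end{document}
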